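\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newcommand{\nm}{\mathrel{|}\joinrel\sim}
\newcommand{\ol}{\overline}
\newcommand{\cL}{\mathcal L}
\newcommand{\sig}{\operatorname{sig}}
\newcommand{\dec}{\operatorname{dec}}
\newcommand{\Ch}{\operatorname{Ch}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\CRel}{\textup{(CRel\textsuperscript{g})}}
\newcommand{\CInd}{\textup{(CInd\textsuperscript{g})}}
\newcommand{\CSS}{\textup{(CSynSplit\textsuperscript{g})}}
\newcommand{\BRel}{\textup{(BRel)}}
\newcommand{\splt}{\Delta=\Delta_1\bigcup_{\Sigma_1,\Sigma_2}\Delta_2\mid\Sigma_3}

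\title{Reasoning across Unsafe Conditional Syntax Splittings\\ with Bounded Summaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional syntax splitting lets an inductive inference operator disregard one of two overlapping parts of a conditional belief base, provided that a safety condition holds. We ask what is possible without any safety condition: can the other part be replaced by a summary whose size depends only on the number $k$ of shared atoms? For strongly consistent propositional belief bases, we show that it can, if the operator is chosen suitably. For every fixed $\ell$, we construct a preferential operator that extends c-inference, agrees with System~W on all premises of System~Z rank at most $\ell$, satisfies generalized conditional syntax splitting, and has summaries of $2^{O(4^k)}$ bits at every conditional syntax splitting. As summaries also have to determine consistency, a doubly exponential size is unavoidable. These operators can be evaluated in linear time from a bounded-width tree decomposition of the belief base and the query. We also show what has to be given up. A preferential, consistency preserving operator with bounded summaries cannot extend rational closure, and it cannot satisfy disjunctive rationality or rational monotony. Moreover, c-inference does not have bounded summaries.
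\end{abstract}

\section{Introduction}

A reasoner working on one part of a large body of knowledge should need little information about the other parts. Syntax splitting \citep{Par99} makes this precise when the parts use disjoint signatures, and \citet{KBB20} formulated it for inductive inference from conditional belief bases. \citet{HKMHB23} allowed the parts $\Delta_1$ and $\Delta_2$ to share a subsignature $\Sigma_3$, subject to a safety condition, and related the resulting postulates to the drowning problem. \citet{SHHKB26} weakened this condition to generalized safety. They proved that lexicographic inference, System~W, c-inference and c-core closure satisfy the corresponding postulate \CSS. Safety conditions also underlie the network decompositions of c-representations by \citet{WK24} and \citet{KHSWB26}.

Generalized safety describes a situation in which $\Delta_2$ adds nothing to what $\Delta_1$ says about the shared atoms. Often it does add something, and then it cannot simply be dropped. In classical logic this causes no difficulty. The second part can be replaced by its consequences over $\Sigma_3$, whose description has a size depending only on $|\Sigma_3|$. This is the basis of propositional forgetting and of partition-based reasoning \citep{LLM03,AM05}. For conditionals the situation is less clear, because the priorities within each part depend on the other part. Is there an inductive inference operator that satisfies the splitting postulates and, at \emph{every} conditional syntax splitting, needs only a bounded amount of information about the other part?

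We show that such operators exist, and that none of the operators evaluated by \citet{SHHKB26} is among them. The main contributions are:
\begin{itemize}
\item A postulate of bounded relevance, \BRel, which involves no safety condition. It asks for a summary of $\Delta_2$ of size bounded in $k=|\Sigma_3|$ that, together with any $\Delta_1$, determines consistency and all inferences in the language of $\Delta_1$.
\item Proofs that a preferential, consistency preserving operator satisfying \BRel\ can neither extend System~Z nor satisfy disjunctive rationality (Theorems~\ref{thm:z} and~\ref{thm:dr}), and that c-inference violates \BRel.
\item For every fixed $\ell$, a preferential operator between c-inference and System~W that satisfies \CSS\ and \BRel\ and agrees with System~W on premises of System~Z rank at most $\ell$ (Theorem~\ref{thm:main}). Its summaries have $2^{O(4^k)}$ bits, while for $k\geq2$ every operator needs at least $2^{2^k-k-1}$.
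\item An algorithm evaluating each of these operators in time $2^{O(4^w)}n$, given a tree decomposition of width $w$ of the belief base and the query (Theorem~\ref{thm:alg}). It assumes neither safety nor a bound on the number of tolerance layers.
\end{itemize}

The new operators reason skeptically over c-representations whose impacts are the distinct powers of two given by a linear order of the conditionals. Reasoning over all linear refinements of given priorities goes back to \citet{Bre89}, see also \citet{BCDLP93}. Reasoning over all priority orders admitted by a belief base goes back to \citet{GP92}. The postulate \BRel\ is a finite-index condition in the style of Myhill and Nerode, as used for graphs by \citet{AF93}. Local computation with one given ranking function is classical \citep{She91}, and circumscription is decidable in linear time for bounded treewidth \citep{GPW10,LMM18}. In our setting the ranking is not given. We have to quantify over linear orders of arbitrarily many conditionals whose admissibility depends on both sides of the splitting, and the main step is to do this locally.

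Sect.~\ref{sec:basics} provides the background, and Sect.~\ref{sec:limits} recalls generalized safe splittings. Sect.~\ref{sec:brel} introduces \BRel, and Sect.~\ref{sec:eval} proves the impossibility results. We define the new operators in Sect.~\ref{sec:binary}, show in Sect.~\ref{sec:main} that they satisfy \BRel, and conclude in Sect.~\ref{sec:concl}.

\section{Formal Basics}\label{sec:basics}

We fix a countably infinite set of atoms. A \emph{signature} $\Sigma$ is a finite set of atoms, $\cL(\Sigma)$ is its propositional language, and $\Omega(\Sigma)$ is its set of worlds. We identify worlds with complete conjunctions, and we write $AB$ for $A\wedge B$ and $\ol A$ for $\neg A$. A conditional $(B|A)$ is \emph{verified} by the models of $AB$ and \emph{falsified} by the models of $A\ol B$. A \emph{belief base} $\Delta$ is a finite set of conditionals. We write $\sig(\Delta)$ for its atoms and $\xi(\omega)$ for the set of its conditionals falsified by $\omega$.

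An \emph{ordinal conditional function} (OCF) is a map $\kappa\colon\Omega(\Sigma)\to\mathbb N_0$ taking the value $0$. Let $\kappa(A)$ be the least rank of a model of $A$, with $\kappa(\bot)=\infty$. The OCF \emph{accepts} $(B|A)$ if $\kappa(AB)<\kappa(A\ol B)$. We write $A\nm_\kappa B$ if $A\equiv\bot$ or $\kappa$ accepts $(B|A)$. A belief base is (strongly) \emph{consistent} if some OCF accepts all its conditionals.

An \emph{inductive inference operator} assigns to every consistent $\Delta$ a relation $\nm_\Delta$ on formulas such that $A\nm_\Delta B$ for $(B|A)\in\Delta$ (Direct Inference), and $A\nm_\emptyset B$ only if $A\models B$ \citep{KBB20}. The concrete operators below can be evaluated over any signature containing the atoms of the belief base and the query, with the same result. An operator is \emph{preferential} if every $\nm_\Delta$ satisfies System~P, i.e., Reflexivity, Left Logical Equivalence, Right Weakening, And, Or and Cautious Monotony \citep{KLM90}. It is \emph{consistency preserving} if $A\nm_\Delta\bot$ only for $A\equiv\bot$. It satisfies \emph{disjunctive rationality} if $A\vee B\nm_\Delta C$ always implies $A\nm_\Delta C$ or $B\nm_\Delta C$. Under System~P, this follows from rational monotony \citep{LM92}. An operator is \emph{OCF-based} if every $\nm_\Delta$ is of the form $\nm_\kappa$. Such operators have all of these properties.

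A conditional is \emph{tolerated} by a set of conditionals if some world verifies it and falsifies no member of the set. A consistent $\Delta$ is partitioned into \emph{layers} $\Delta^0,\Delta^1,\dots$, where $\Delta^j$ contains those conditionals of $\Delta\setminus\bigcup_{i<j}\Delta^i$ that are tolerated by this set \citep{Pea90}. Let $z(\delta)$ be the index of the layer of $\delta$. By the definition of the layers,
\begin{equation}\label{eq:layer}
z(\delta)\leq j\quad\text{iff}\quad\text{some world verifies $\delta$ and falsifies only conditionals $\delta'$ with $z(\delta')<j$.}
\end{equation}
We use the following operators.
\begin{description}
\item[System Z] \citep{Pea90} is induced by $\kappa^z(\omega)=\max\{z(\delta)+1\mid\delta\in\xi(\omega)\}$, where $\max\emptyset=0$. It coincides with rational closure.
\item[System W] \citep{KB22} puts $\omega<^{\mathsf w}\omega'$ if $\xi(\omega)\neq\xi(\omega')$ and $\xi(\omega)\cap\Delta^j\subsetneq\xi(\omega')\cap\Delta^j$ for the highest layer $\Delta^j$ on which the two sets differ. Then $A\nm^{\mathsf w}_\Delta B$ iff for every $\omega'\models A\ol B$ there is $\omega\models AB$ with $\omega<^{\mathsf w}\omega'$.
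\item[c-Inference] \citep{BEKK18} puts $A\nm^c_\Delta B$ iff $A\nm_\kappa B$ for all \emph{c-representations} $\kappa$ of $\Delta$. These are the OCFs accepting $\Delta$ of the form $\kappa(\omega)=\sum_{\delta\in\xi(\omega)}\eta_\delta$ with \emph{impacts} $\eta_\delta\in\mathbb N_0$ \citep{Ker01}.
\end{description}
An operator \emph{extends} another one if it draws all of its inferences. System~W and lexicographic inference \citep{Leh95} are preferential and consistency preserving, and they extend System~Z.

\section{Generalized Safe Splittings and their Limitations}\label{sec:limits}

\begin{definition}[{conditional syntax splitting, \citealp{HKMHB23,SHHKB26}}]
Let $\Sigma_1,\Sigma_2,\Sigma_3$ be disjoint signatures, and for $i\in\{1,2\}$ let $\Delta_i$ consist of the conditionals of $\Delta$ over $\Sigma_i\cup\Sigma_3$. If $\Delta=\Delta_1\cup\Delta_2$, this is a \emph{conditional syntax splitting}, written $\splt$. It is \emph{generalized safe} if, for both $i$, every world over $\Sigma_i\cup\Sigma_3$ has an extension falsifying no conditional of $\Delta\setminus\Delta_i$.
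\end{definition}

The following postulates of \citet{SHHKB26} range over all generalized safe splittings, $\{i,i'\}=\{1,2\}$, $A,B\in\cL(\Sigma_i)$, $D\in\cL(\Sigma_{i'})$, and complete conjunctions $E$ over $\Sigma_3$.
\begin{description}
\item[\CRel] $AE\nm_\Delta B$ iff $AE\nm_{\Delta_i}B$.
\item[\CInd] Unless $DE\nm_\Delta\bot$, we have $AE\nm_\Delta B$ iff $AED\nm_\Delta B$.
\item[\CSS] Both \CRel\ and \CInd\ hold.
\end{description}
Already small belief bases have natural splittings to which these postulates do not apply.

\begin{example}[$\Delta^{\mathit{kiwi}}$]\label{ex:kiwi}
The belief base of \citet{SHHKB26} about birds, penguins, kiwis, flying and wings splits into
\[
\Delta_1=\{(f|b),(\ol f|p),(b|p),(\ol f|k),(b|k)\},\qquad \Delta_2=\{(b|k),(w|b),(\ol w|k)\},
\]
with $\Sigma_1=\{p,f\}$, $\Sigma_2=\{w\}$ and $\Sigma_3=\{b,k\}$. Every model of $bk$ falsifies $(w|b)$ or $(\ol w|k)$, so the splitting is not generalized safe.

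Indeed, $\Delta_2$ affects the language of $\Delta_1$. In each c-representation of the whole base, the most plausible kiwi worlds falsify $(f|b)$ and $(w|b)$, and the impact of $(w|b)$ is positive. The world $bp\ol f\,\ol kw$ falsifies only $(f|b)$. Hence $p\vee k\nm^c\ol k$. From $\Delta_1$ alone, not even System~W draws this inference, because $bk\ol f\ol p$ falsifies only $(f|b)$ and every penguin world falsifies something.
\end{example}

In this example, the effect of $\Delta_2$ is easy to describe: it puts an additional penalty on $bk$. We now ask whether a short description is always available.

\section{Bounded Relevance}\label{sec:brel}

\begin{definition}[interchangeable]
Fix an inductive inference operator and a signature $\Theta$. Consistent belief bases $\Gamma,\Gamma'$ are \emph{interchangeable over $\Theta$} if the following holds for every signature $\Sigma_1$ disjoint from $\Theta\cup\sig(\Gamma)\cup\sig(\Gamma')$ and every belief base $\Delta_1$ over $\Sigma_1\cup\Theta$. The base $\Delta_1\cup\Gamma$ is consistent iff $\Delta_1\cup\Gamma'$ is, and in this case
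\[
A\nm_{\Delta_1\cup\Gamma}B\quad\text{iff}\quad A\nm_{\Delta_1\cup\Gamma'}B\qquad\text{for all }A,B\in\cL(\Sigma_1\cup\Theta).
\]
\end{definition}

\begin{description}
\item[\BRel] An operator satisfies \emph{bounded relevance} if there is a function $\beta\colon\mathbb N_0\to\mathbb N_0$ with the following property. For each signature $\Theta$, one can assign to every consistent belief base a string of $\beta(|\Theta|)$ bits, its \emph{summary over $\Theta$}, such that belief bases with the same summary are interchangeable over $\Theta$.
\end{description}

Thus, at any splitting $\splt$, reasoning over $\Sigma_1\cup\Sigma_3$ requires only $\Delta_1$ and the summary of $\Delta_2$ over $\Sigma_3$. The summary is formed without knowing $\Delta_1$ or the query, and its length does not depend on the size of $\Delta_2$. Unlike in \CRel, the query need not fix the shared atoms. Summaries cannot be very short, whichever operator is used.

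\begin{proposition}\label{prop:lower}
If an operator satisfies \BRel\ with the function $\beta$, then $\beta(k)\geq2^{2^k-k-1}$ for all $k\geq2$.
\end{proposition}
\begin{proof}
Let $|\Theta|=k$ and $N=2^k$. Fix $e_*\in\Omega(\Theta)$, and let $\mathcal S$ consist of the subsets of $\Omega(\Theta)\setminus\{e_*\}$ with $N/2-1$ elements. For $\mathcal F\subseteq\mathcal S$ and $S\in\mathcal S$ put
\[
\Gamma_{\mathcal F}=\{(\ol{e_*}\,|\,e_*\vee\textstyle\bigvee S')\mid S'\in\mathcal F\},\qquad \Delta_S=\{(\ol e\,|\,e\vee e_*)\mid e\in S\}.
\]
Each $\Gamma_{\mathcal F}$ is consistent, as we can give $e_*$ rank $1$ and all other worlds rank $0$. If $S\in\mathcal F$, then $\Delta_S\cup\Gamma_{\mathcal F}$ is inconsistent, since it demands $\kappa(\bigvee S)<\kappa(e_*)<\kappa(e)$ for all $e\in S$. If $S\notin\mathcal F$, every $S'\in\mathcal F$ has an element outside $S$. Then the OCF with rank $2$ on $S$, rank $1$ on $e_*$ and rank $0$ elsewhere accepts the union. So different families $\mathcal F$ need different summaries, and $\beta(k)\geq|\mathcal S|=\binom{N-1}{N/2-1}\geq2^{N-1}/N$.
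\end{proof}

\section{Evaluating Inductive Inference Operators with respect to (BRel)}\label{sec:eval}

In this section we write $[A<B]$ for the conditional $(\ol B\,|\,A\vee B)$. It is verified by $A\ol B$ and falsified by $B$. Given an inference relation, we write $A\lhd B$ if $A\vee B\nm\ol B$. By Direct Inference, $[A<B]\in\Delta$ implies $A\lhd B$. The next lemma contains two standard properties of this relation \citep[cf.][]{Fre93}.

\begin{lemma}\label{lem:order}
Let $\nm$ be preferential and consistency preserving.
\begin{enumerate}
\item The relation $\lhd$ has no cycle of satisfiable formulas.
\item Under disjunctive rationality, $A\lhd B$ and $C\lhd D$ imply $A\lhd D$ or $C\lhd B$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $A\lhd B$ and $A\vee B\models G$, then $G\nm\ol B$, by Or applied to $A\vee B\nm\ol B$ and $G\ol B\nm\ol B$.
1.~For the disjunction $G$ of a cycle, And now gives $G\nm\ol G$, and hence $G\nm\bot$.
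2.~In the same way, $(A\vee D)\vee(C\vee B)\nm\ol B\,\ol D$. Apply disjunctive rationality and Right Weakening.
\end{proof}

For a tuple $\vec a=(a_1,\dots,a_n)$ of distinct atoms, put $a_0=\top$ and define the \emph{chain}
\[
\Ch(\vec a)=\{[a_i<a_j]\mid0\leq i<j\leq n\}.
\]
Consider a chain, or a union of two chains on disjoint tuples. The OCF that maps a world to the largest position of a true atom, or to $0$ if there is none, accepts it. This OCF is $\kappa^z$. Indeed, for $i\geq1$ every world verifying $[a_i<a_j]$ falsifies $[a_{i-1}<a_i]$, and the world in which only $a_i$ is true falsifies just the $[a_h<a_i]$ with $h<i$. So \eqref{eq:layer} and induction give $z([a_i<a_j])=i$.

\subsection{Extensions of System Z}

\begin{theorem}\label{thm:z}
No preferential, consistency preserving operator that extends System~Z satisfies \BRel.
\end{theorem}
\begin{proof}
Suppose otherwise. Let $\Gamma_n$ be a chain of length $n$ whose last atom is $s$. There are even numbers $n<n'$ such that $\Gamma_n$ and $\Gamma_{n'}$ have the same summary over $\{s\}$. Let $\Delta_1$ be a chain of length $n+1$ on new atoms, with last atom $t$. System~Z yields $s\lhd t$ from $\Delta_1\cup\Gamma_n$ and $t\lhd s$ from $\Delta_1\cup\Gamma_{n'}$. By interchangeability, the operator yields both from $\Delta_1\cup\Gamma_n$. This contradicts Lemma~\ref{lem:order}.
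\end{proof}

Hence System~Z, lexicographic inference and System~W violate \BRel.

\subsection{OCF-Based and Disjunctively Rational Operators}

An OCF-based operator has to interleave any two chains, but it need not follow System~Z in doing so. It might, for instance, break ties by the names of the atoms. We show that no such choice helps. We use Ramsey's theorem: if the $L$-element subsets of an infinite set are coloured with finitely many colours, then some infinite subset has all its $L$-element subsets in one colour. The idea of controlling the influence of names in this way is familiar from distributed computing \citep{NS95}.

\begin{theorem}\label{thm:dr}
No preferential, consistency preserving operator satisfies both disjunctive rationality and \BRel. In particular, no OCF-based operator satisfies \BRel.
\end{theorem}
\begin{proof}
Suppose otherwise, and identify the atoms with the natural numbers. Let $q=2^{\beta(1)}+1$ and $L=q^2$. Let $\pi$ be the permutation of $\{1,\dots,L\}$ that consists of $q$ decreasing runs of length $q$, each run lying above the previous one. Its monotone subsequences have length at most $q$. Call a tuple $\vec a$ of $L$ distinct atoms \emph{patterned} if its entries are ordered like $\pi(1),\dots,\pi(L)$. Every set of $L$ atoms yields exactly one patterned tuple.

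\textbf{(I)} Colour each set of $L$ atoms, with patterned tuple $\vec a$, by the list of the summaries of $\Ch(\vec a)$ over $\{a_1\},\dots,\{a_L\}$. There is an infinite set $M$ of atoms on which this list is constant. As $L>(q-1)q$, some summary occurs in the list at a set $I$ of more than $q$ positions. So $\pi$ is not monotone on $I$, and $I$ contains positions
\[
i<i'\text{ with }\pi(i)<\pi(i'),\qquad j<j'\text{ with }\pi(j)>\pi(j').
\]
Call a patterned tuple from $M$ an \emph{$s$-tuple} if $s$ occurs in it at a position in $I$. For fixed $s$, the chains of all $s$-tuples are interchangeable over $\{s\}$.

\textbf{(II)} Let $M'$ consist of every $3L$-th element of $M$. There are $3L-1$ elements of $M\setminus M'$ before the first element of $M'$ and between consecutive elements of $M'$. These suffice to fill the unspecified entries of all tuples chosen below.

Let $s,t\in M'$ be distinct, and let $\vec a$ be an $s$-tuple and $\vec b$ a $t$-tuple disjoint from it. We claim that whether $s\lhd t$ holds for $\Ch(\vec a)\cup\Ch(\vec b)$ depends only on $s$ and $t$. Given another such pair $\vec a',\vec b'$, choose an $s$-tuple $\vec a''$ disjoint from $\vec b$ and $\vec b'$. Each step in the sequence
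\[
(\vec a,\vec b),\quad(\vec a'',\vec b),\quad(\vec a'',\vec b'),\quad(\vec a',\vec b')
\]
replaces one chain by a chain interchangeable with it over $\{s\}$ or $\{t\}$, and the other chain is disjoint from both. So no step changes the answer.

\textbf{(III)} We can thus colour the pairs $s<t$ in $M'$ according to whether $s\lhd t$, $t\lhd s$, or neither holds. By Lemma~\ref{lem:order}, they cannot both hold. Choose $s_1<s_2<s_3<s_4$ in $M'$ all of whose pairs have the same colour. In each case we consider $\Ch(\vec a)\cup\Ch(\vec b)$ for disjoint patterned tuples from $M$.

In the first case, take $a_j=s_3$, $a_{j'}=s_1$, and an $s_2$-tuple $\vec b$. The colour gives $s_1\lhd s_2\lhd s_3$, and Direct Inference gives $s_3\lhd s_1$. In the second case, take $a_i=s_1$, $a_{i'}=s_3$, and an $s_2$-tuple $\vec b$. Then $s_1\lhd s_3\lhd s_2\lhd s_1$. Both cycles contradict Lemma~\ref{lem:order}(1). In the third case, take $a_i=s_1$, $a_{i'}=s_2$, $b_i=s_3$ and $b_{i'}=s_4$. Direct Inference gives $s_1\lhd s_2$ and $s_3\lhd s_4$. By Lemma~\ref{lem:order}(2), $s_1\lhd s_4$ or $s_3\lhd s_2$, which contradicts the colour.
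\end{proof}

This covers inference with a single c-representation under every selection strategy, and thus also c-core closure \citep{WKB24}. Note that both theorems use only splittings with one shared atom.

\subsection{c-Inference}

\begin{proposition}\label{prop:c}
c-Inference does not satisfy \BRel.
\end{proposition}
\begin{proof}
Let $\Theta=\{s,t\}$, and for $m,n\geq1$ let
\[
\Gamma_n=\{[s<v_i]\mid 1\leq i\leq n\}\cup\{[v_1\cdots v_n<t]\},\qquad
\Lambda_m=\{[\top<u_j],\,[u_j<s]\mid 1\leq j\leq m\}.
\]
Each conditional is falsified exactly when a certain atom is true. Hence the c-representations of $\Lambda_m\cup\Gamma_n$ are the functions $\kappa(\omega)=\sum_{x\text{ true in }\omega}h(x)$ with integer weights satisfying
\[
0<h(u_j)<h(s)<h(v_i)\ \text{ for all }i,j,\qquad\textstyle\sum_ih(v_i)<h(t).
\]
So $u_1\cdots u_m\lhd t$ is a c-inference iff $\sum_jh(u_j)<h(t)$ for all such weights. This holds if $m\leq n$. It fails if $m>n$, as the weights $h(u_j)=2n+1$, $h(s)=2n+2$, $h(v_i)=2n+3$ and $h(t)=(n+1)(2n+1)$ show. For $n<n'$, the base $\Lambda_{n'}$ therefore distinguishes $\Gamma_n$ from $\Gamma_{n'}$, and infinitely many summaries would be needed.
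\end{proof}

\section{Binary c-Inference}\label{sec:binary}

The proofs above exhibit two obstacles to \BRel. An operator must leave some positions in unrelated chains incomparable, and it must not depend on how many small impacts add up to a large one. Skeptical inference over linear orders avoids both.

\subsection{Admissible Orders}

Let $\prec$ be a linear order on a finite set $I$. For $S,S'\subseteq I$ we write $S\prec S'$ if $S\neq S'$ and the greatest element of the symmetric difference $S\sd S'$ lies in $S'$. This is the order of the binary numbers $\sum_{d\in S}2^{\operatorname{pos}(d)}$, where $\operatorname{pos}(d)$ is the number of predecessors of $d$. Minima of families of sets always refer to this order.

\begin{definition}[binary c-inference]
Let $\Delta$ be consistent and $\ell\in\mathbb N_0$. For a linear order $\prec$ on $\Delta$, put $\kappa_\prec(\omega)=\sum_{\delta\in\xi(\omega)}2^{\operatorname{pos}(\delta)}$. The order is \emph{$\ell$-admissible} if
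\begin{description}
\item[(A1)] $\kappa_\prec$ accepts every conditional of $\Delta$, and
\item[(A2)] $\delta\prec\delta'$ whenever $z(\delta)<z(\delta')$ and $z(\delta)<\ell$.
\end{description}
\emph{Binary c-inference of depth $\ell$} is the operator $\mathbf C^\ell$ with $A\nm^\ell_\Delta B$ iff $A\nm_{\kappa_\prec}B$ for all $\ell$-admissible orders $\prec$. An inconsistent belief base has no admissible orders.
\end{definition}

For $\ell=0$, condition (A2) is empty, and the definition does not refer to the layers. Call an order \emph{layered} if $z(\delta)<z(\delta')$ always implies $\delta\prec\delta'$.

\begin{lemma}\label{lem:accept}
If $\delta$ follows all conditionals of lower layers in $\prec$, then $\kappa_\prec$ accepts $\delta$. Hence layered orders are $\ell$-admissible for all $\ell$.
\end{lemma}
\begin{proof}
By \eqref{eq:layer}, some world verifies $\delta$ and falsifies only predecessors of $\delta$. Its rank is below $2^{\operatorname{pos}(\delta)}$, while every world falsifying $\delta$ has at least this rank.
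\end{proof}

Thus $\nm^\ell_\Delta$ is a nonempty intersection of relations induced by c-representations. It follows that $\mathbf C^\ell$ is a preferential, consistency preserving inductive inference operator.

\begin{example}
For $\Delta=\{(f|b),(\ol f|p),(b|p),(w|b)\}$, the $0$-admissible orders are those in which $(f|b)$ precedes $(\ol f|p)$ and $(b|p)$. In each of them, $bp\ol fw$ is the only most plausible penguin world. So $p\nm^0_\Delta w$, and penguins inherit wings.
\end{example}

\begin{proposition}\label{prop:between}
For every consistent $\Delta$ we have ${\nm^c_\Delta}\subseteq{\nm^0_\Delta}\subseteq{\nm^1_\Delta}\subseteq\dots\subseteq{\nm^{\mathsf w}_\Delta}$. If $\kappa^z(A)\leq\ell$, then $A\nm^\ell_\Delta B$ iff $A\nm^{\mathsf w}_\Delta B$.
\end{proposition}
\begin{proof}
We first show that System~W is skeptical inference over the layered orders. This is the known correspondence between inclusion-based preference and preferred subtheories \citep{Bre89,BCDLP93}. If $\omega<^{\mathsf w}\omega'$, then $\xi(\omega)\prec\xi(\omega')$ for every layered order. So each inference of System~W holds for all these orders.

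Conversely, let $\omega'\models A\ol B$ have no model of $AB$ below it in $<^{\mathsf w}$. Choose a layered order in which the members of $\xi(\omega')$ come first within each layer. Let $\omega\models AB$ with $\xi(\omega)\neq\xi(\omega')$. In the highest layer where the two sets differ, $\xi(\omega)$ has an element outside $\xi(\omega')$, so $\xi(\omega')\prec\xi(\omega)$. Hence $\kappa_\prec(A\ol B)\leq\kappa_\prec(AB)$.

The inclusions now follow from the definitions and Lemma~\ref{lem:accept}. Finally, let $\kappa^z(A)\leq\ell$ and let $\prec$ be $\ell$-admissible. The layers below $\ell$ form an initial segment of $\prec$, and this segment can be continued to a layered order $\prec'$. Some model of $A$ falsifies only conditionals in the segment. So $\kappa_\prec$ and $\kappa_{\prec'}$ have the same minimal models of $A$, and $A\nm^{\mathsf w}_\Delta B$ implies $A\nm_{\kappa_\prec}B$.
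\end{proof}

\subsection{Generalized Conditional Syntax Splitting}

\begin{proposition}\label{prop:css}
$\mathbf C^\ell$ satisfies \CRel\ and \CInd, and thus \CSS.
\end{proposition}
\begin{proof}
Let $\splt$ be generalized safe, and put $X=\Sigma_i\cup\Sigma_3$ and $\Gamma=\Delta\setminus\Delta_i$.

\textbf{(I)} Every world over $X$ has an extension falsifying nothing in $\Gamma$. By \eqref{eq:layer} and induction, each conditional of $\Delta_i$ therefore has the same layer in $\Delta_i$ as in $\Delta$. For the same reason, if $\prec$ is an order on $\Delta$ with restriction $\prec'$ to $\Delta_i$, then $\kappa_\prec$ and $\kappa_{\prec'}$ compare formulas over $X$ in the same way. In particular, restrictions of $\ell$-admissible orders are $\ell$-admissible.

Conversely, let $\prec'$ be $\ell$-admissible for $\Delta_i$. For $j=0,\dots,\ell-1$, list $\Delta_i\cap\Delta^j$ according to $\prec'$, followed by $\Gamma\cap\Delta^j$. Then list the rest of $\Delta_i$ according to $\prec'$, and finally the rest of $\Gamma$ by increasing layers. The resulting order extends $\prec'$ and satisfies (A2). It accepts $\Delta_i$ by the previous paragraph and $\Gamma$ by Lemma~\ref{lem:accept}. So $\nm^\ell_\Delta$ and $\nm^\ell_{\Delta_i}$ agree on all of $\cL(X)$, which implies \CRel.

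\textbf{(II)} Write $\kappa_\prec=f+g$, where $f$ sums the impacts from $\Delta_i$ and $g$ those from $\Gamma$. On the models of $E$, the function $f$ depends only on $\Sigma_i$ and $g$ only on $\Sigma_{i'}$. For $C\in\cL(\Sigma_i)$ and satisfiable $DE$ we obtain
\[
\kappa_\prec(CED)=\min_{\omega\models CE}f(\omega)+\min_{\omega\models DE}g(\omega).
\]
The second term cancels when we compare $C=AB$ with $C=A\ol B$. The comparison is thus the same for $D$ as for $\top$, which gives \CInd.
\end{proof}

\section{Binary c-Inference satisfies (BRel)}\label{sec:main}

We fix $\ell$ throughout this section. The idea of the proof is as follows. Under a given order, fewer than $2^k$ conditionals of one side of a splitting can decide a comparison made on the other side. A word of bounded length records how these conditionals of the two sides interleave. We show that local orders agreeing on such a word can always be merged into an admissible order. The summary of a side will be the set of all words it can agree to.

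\subsection{Decisive Conditionals}

Let $m$ map a finite nonempty set $E$ to subsets of a finite linearly ordered set $I$. The set of \emph{decisive} elements of $m$ is
\[
\dec(m)=\{\max(m(e)\sd m(e'))\mid e,e'\in E,\ m(e)\neq m(e')\}.
\]
The first lemma states that there are few decisive elements, and that all other elements can be ignored.

\begin{lemma}\label{lem:dec}
\leavevmode
\begin{enumerate}
\item $|\dec(m)|\leq|E|-1$.
\item Let $\dec(m)\subseteq K$ and $m'(e)=m(e)\cap K$. Then $m(e)\prec m(e')$ iff $m'(e)\prec m'(e')$, and $\dec(m')=\dec(m)$.
\item If $m(e)=m_1(e)\cup\dots\cup m_p(e)$ for all $e$, where the maps $m_i$ use pairwise disjoint parts of $I$, then $\dec(m)\subseteq\bigcup_i\dec(m_i)$.
\end{enumerate}
\end{lemma}
\begin{proof}
1.~Let $S_1\prec\dots\prec S_q$ be the values of $m$, and let $d=\max(S_i\sd S_j)$ with $i<j$. All of $S_i,\dots,S_j$ agree above $d$, and $d\in S_j\setminus S_i$. So $d=\max(S_h\sd S_{h+1})$ for some $h$. This leaves at most $q-1$ possibilities for $d$.
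2.~The sets $m(e)\sd m(e')$ and $m'(e)\sd m'(e')$ are both empty or have the same greatest element.
3.~The set $m(e)\sd m(e')$ is the union of the sets $m_i(e)\sd m_i(e')$.
\end{proof}

Condition (A2) refers to the layers, which depend on the whole belief base. We replace it by tests on single conditionals. Let $\mu_1,\dots,\mu_\ell$ be new symbols, called \emph{markers}. A \emph{marked order} on a set is a linear order on that set and the markers in which $\mu_1\prec\dots\prec\mu_\ell$. By convention, nothing precedes $\mu_0$. Given a marked order on $\Delta$, let $m(F)=\min\{\xi(\omega)\mid\omega\models F\}$. For unsatisfiable $F$, let $m(F)=\infty$, which lies above all sets. The \emph{tests} for $\delta=(B|A)$ are:
\begin{description}
\item[(T1)] $m(AB)\prec m(A\ol B)$.
\item[(T2)] For $1\leq j\leq\ell$, we have $\delta\prec\mu_j$ iff all elements of $m(AB)$ precede $\mu_{j-1}$.
\end{description}

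\begin{lemma}\label{lem:tests}
For any belief base $\Delta$, the $\ell$-admissible orders are exactly the restrictions of the marked orders in which all conditionals pass both tests.
\end{lemma}
\begin{proof}
Suppose that all conditionals pass (T1). A world with least $\xi(\omega)$ then falsifies nothing, so $\kappa_\prec$ is an OCF accepting $\Delta$. Thus the tests (T1) express that $\Delta$ is consistent and that (A1) holds. Assume this, and consider the statement
\begin{equation}\label{eq:marker}
\delta\prec\mu_j\quad\text{iff}\quad z(\delta)<j\qquad\text{for all }\delta\in\Delta.
\end{equation}
It holds for $j=0$. All elements of $m(AB)$ precede $\mu_{j-1}$ iff some model of $AB$ falsifies only predecessors of $\mu_{j-1}$. If \eqref{eq:marker} holds for $j-1$, then by \eqref{eq:layer} this is equivalent to $z(\delta)<j$. By induction, the tests (T2) are equivalent to \eqref{eq:marker} for all $j\leq\ell$. Markers satisfying \eqref{eq:marker} can be inserted into an order on $\Delta$ iff it satisfies (A2).
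\end{proof}

\subsection{Merging Local Orders}

We treat trees of subbases. A single splitting is a tree with two nodes.

\begin{definition}[decomposition]\label{def:dec}
A \emph{decomposition} of $\Delta$ is a finite tree whose nodes $t$ carry a signature $\Sigma_t$, a subbase $\Delta_t$ over $\Sigma_t$, and a set $W_t\subseteq\Omega(\Sigma_t)$. Let $W$ be the set of worlds over $\bigcup_t\Sigma_t$ whose restriction to each $\Sigma_t$ lies in $W_t$. We require:
\begin{enumerate}
\item $\Delta$ is the disjoint union of the $\Delta_t$, and the nodes containing any given atom form a subtree.
\item Every element of every $W_t$, and every world over $\sig(\Delta)$, extends to a world in $W$.
\end{enumerate}
For an edge $st$, let $W_{st}$ be the set of restrictions of the worlds in $W$ to $\Sigma_s\cap\Sigma_t$.
\end{definition}

For \BRel\ we only need $W_t=\Omega(\Sigma_t)$. Smaller sets will encode the premise of a query in Sect.~\ref{sec:alg}.

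For an edge $st$, let $\Delta_{s\to t}$ be the union of the subbases on the side of $s$. Given an order on $\Delta$, define for $x\in W_t$ and $e\in W_{st}$
\[
m_t(x)=\min_{\omega\in W,\ \omega\models x}\xi(\omega),\qquad
m_{s\to t}(e)=\min_{\omega\in W,\ \omega\models e}\bigl(\xi(\omega)\cap\Delta_{s\to t}\bigr).
\]
We also apply $m_{s\to t}$ to worlds in $W_t$, by restricting them first. Let $\xi_t(x)$ be the set of conditionals of $\Delta_t$ falsified by $x$. Once $x$ is fixed, its extensions to the different branches at $t$ can be chosen independently, and binary values add over disjoint sets. With $r$ ranging over the neighbours of $t$, we therefore have
\begin{equation}\label{eq:rec}
m_t(x)=\xi_t(x)\cup\bigcup_rm_{r\to t}(x),\qquad
m_{t\to s}(e)=\min_{x\in W_t,\ x\models e}\Bigl(\xi_t(x)\cup\bigcup_{r\neq s}m_{r\to t}(x)\Bigr).
\end{equation}
We now define local counterparts of these maps that do not presuppose an order on $\Delta$.

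\begin{definition}[label, fitting order]
A \emph{label} of an edge $st$ is a word consisting of the markers $\mu_1,\dots,\mu_\ell$ in this order, at most $|W_{st}|-1$ letters $(s,F)$, and at most $|W_{st}|-1$ letters $(t,F)$, where each $F$ is a subset of $W_{st}$. An occurrence of $(s,F)$ is \emph{sent} by $s$ and \emph{received} by $t$, and vice versa for $(t,F)$. Different occurrences count as different objects.

Suppose that the edges at $t$ are labelled. Let $K_t$ consist of $\Delta_t$ and all occurrences received by $t$. For $x\in W_t$, let $c_t(x)\subseteq K_t$ consist of $\xi_t(x)$ and the received occurrences $(r,F)$ such that the restriction of $x$ lies in $F$. Let $c_t^s(x)$ be $c_t(x)$ without the occurrences received from $s$. Given a marked order $\prec_t$ on $K_t$, put
\[
c_{t\to s}(e)=\min_{x\in W_t,\ x\models e}c_t^s(x)\qquad(e\in W_{st}).
\]
The order $\prec_t$ \emph{fits} the labels if the following conditions hold.
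\begin{description}
\item[(F1)] For each neighbour $s$, list according to $\prec_t$ the markers, the occurrences received from $s$, and the elements $d\in\dec(c_{t\to s})$. If each such $d$ is written as $(t,\{e\mid d\in c_{t\to s}(e)\})$, the result is the label of $st$.
\item[(F2)] Every conditional of $\Delta_t$ passes (T1) and (T2) for $\prec_t$, with $m(G)$ replaced by $\min\{c_t(x)\mid x\in W_t,\ x\models G\}$ for each formula $G$.
\end{description}
A \emph{solution} consists of a label for each edge and a fitting order for each node.
\end{definition}

Whether an order fits depends only on the data at its node and on the adjacent labels. The next lemma shows that this local information suffices.

\begin{lemma}\label{lem:glue}
Let $\rho$ be a node in a decomposition of $\Delta$. The total preorders on $W_\rho$ obtained by comparing the values of $m_\rho$ under $\ell$-admissible orders are exactly those obtained by comparing the values of $c_\rho$ in solutions. In particular, a solution exists iff $\Delta$ is consistent.
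\end{lemma}
\begin{proof}
\textbf{(I)} We first compare local and global data. Suppose that we have labels and a marked order $\prec$ on $\Delta$. Suppose also that the occurrences sent from any node $r$ to a neighbour $t$ are identified with distinct elements of $\Delta_{r\to t}$. Then $K_t\subseteq\Delta$, and we let $\prec_t$ be the restriction of $\prec$. Call the direction $r\to t$ \emph{correct} if these elements are exactly those of $\dec(m_{r\to t})$, and the letter of each such $d$ is $(r,\{e\mid d\in m_{r\to t}(e)\})$.

\emph{Claim 1. If $r\to t$ is correct for all neighbours $r\neq s$ of $t$, then $\dec(c_{t\to s})=\dec(m_{t\to s})$. Moreover, an element of this set lies in $c_{t\to s}(e)$ iff it lies in $m_{t\to s}(e)$.}

Let $h(x)=\xi_t(x)\cup\bigcup_{r\neq s}m_{r\to t}(x)$. Correctness gives $h(x)\cap K_t=c_t^s(x)$, and Lemma~\ref{lem:dec}(3) gives $\dec(h)\subseteq K_t$. By Lemma~\ref{lem:dec}(2), $h$ and $c_t^s$ are minimized by the same extensions of $e$. With \eqref{eq:rec} we obtain $c_{t\to s}(e)=m_{t\to s}(e)\cap K_t$. Every value of $m_{t\to s}$ is a value of $h$, so $\dec(m_{t\to s})\subseteq K_t$. A second application of Lemma~\ref{lem:dec}(2) proves the claim.

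\emph{Claim 2. If all directions are correct, then $m_t$ and $c_t$ induce the same preorder on $W_t$ for every $t$. Moreover, \textup{(F2)} holds at all nodes iff all conditionals pass both tests for $\prec$.}

As before, $\dec(m_t)\subseteq K_t$ and $c_t(x)=m_t(x)\cap K_t$, so the preorders agree. For $(B|A)\in\Delta_t$, Definition~\ref{def:dec}(2) shows that $m(AB)$ is the minimum of $m_t(x)$ over the models $x\in W_t$ of $AB$, and likewise for $A\ol B$. Hence the local and the global versions of (T1) are equivalent. If they hold for all conditionals, some world falsifies nothing, and so each $m_t$ takes the value $\emptyset$. The greatest element of any nonempty value of $m_t$ is then decisive and lies in $K_t$. Thus $m(AB)$ and its local version are both empty or have the same greatest element. So the two versions of (T2) are equivalent as well.

\textbf{(II)} Let an $\ell$-admissible order be given, and extend it to a marked order $\prec$ passing all tests (Lemma~\ref{lem:tests}). Label each edge $st$ by listing the markers, $\dec(m_{s\to t})$ and $\dec(m_{t\to s})$ according to $\prec$, using the letters that make both directions correct. By Lemma~\ref{lem:dec}(1), these words are labels. The restrictions of $\prec$ satisfy (F1) by Claim~1 and (F2) by Claim~2. We obtain a solution with the same preorder on $W_\rho$.

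\textbf{(III)} Conversely, let a solution be given. By (F1), each occurrence sent from $t$ to $s$ stands for an element of $\dec(c_{t\to s})$. This element is a conditional of $\Delta_t$ or an occurrence received from a neighbour other than $s$. Tracing it back through the tree, we arrive at a conditional of $\Delta_{t\to s}$. By induction on the size of the side of $t$, different occurrences sent from $t$ to $s$ lead to different conditionals. We identify each occurrence with its conditional. Different branches at $t$ have disjoint subbases, so $K_t$ becomes a subset of $\Delta$.

If $\delta\in\Delta_r$ lies in $K_t$, it has been sent along the whole path from $r$ to $t$. So the nodes $t$ with $\delta\in K_t$ form a subtree. For an edge $st$, the set $K_s\cap K_t$ consists of the conditionals in its label. By (F1), $\prec_s$ and $\prec_t$ agree on these conditionals and the markers.

Two finite linear orders that agree on their common elements have a common linear extension: merge them arbitrarily within each gap left by the common elements. We add the nodes one by one, each adjacent to an earlier one. By the subtree property, a new order shares with the earlier ones only the markers and the conditionals in the label of the connecting edge. We thus obtain a marked order $\prec$ on $\Delta$ that extends every $\prec_t$.

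We are now in the situation of (I). By induction on the size of the side of $t$, Claim~1 and (F1) show that every direction $t\to s$ is correct. By Claim~2 and Lemma~\ref{lem:tests}, the restriction of $\prec$ to $\Delta$ is $\ell$-admissible and induces the given preorder on $W_\rho$.
\end{proof}

\subsection{Summaries}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every fixed $\ell$, the operator $\mathbf C^\ell$ is preferential and consistency preserving, extends c-inference, agrees with System~W on all premises of System~Z rank at most $\ell$, and satisfies \CSS. It satisfies \BRel\ with
\[
\beta(k)\leq\bigl((\ell+1)\,2^{2^k+1}\bigr)^{2^{k+1}}=2^{O(4^k)}.
\]
\end{theorem}
\begin{proof}
By Sect.~\ref{sec:binary}, only \BRel\ remains to be shown. The two sides may share conditionals, and we give each side its own copy. All definitions and lemmata above apply to such families of conditionals. Duplication changes neither the layers nor the preorders induced by admissible orders. Indeed, two copies are always falsified together, so the lower one is never decisive and can be deleted. Conversely, a copy can be inserted directly below its original.

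Let $|\Theta|=k$, let $\Gamma$ be consistent, and let $\Delta_1$ be a belief base over $\Sigma_1\cup\Theta$, where $\Sigma_1$ is disjoint from $\sig(\Gamma)\cup\Theta$. Consider the decomposition with two nodes in which all worlds are allowed. Node~1 carries $\Sigma_1\cup\Theta$ and $\Delta_1$, and node~2 carries $\sig(\Gamma)\cup\Theta$ and $\Gamma$. Then $W_{12}=\Omega(\Theta)$. Define the summary of $\Gamma$ as
\[
S_\Theta(\Gamma)=\{\lambda\mid\text{some order at node 2 fits the label }\lambda\}.
\]
This set depends only on $\Gamma$ and $\Theta$. By Lemma~\ref{lem:glue}, the preorders on $\Omega(\Sigma_1\cup\Theta)$ induced by the $\ell$-admissible orders of $\Delta_1\cup\Gamma$ are those induced by the orders at node~1 that fit a label in $S_\Theta(\Gamma)$. This set of preorders is empty iff $\Delta_1\cup\Gamma$ is inconsistent. Otherwise it determines $\nm^\ell_{\Delta_1\cup\Gamma}$ on $\cL(\Sigma_1\cup\Theta)$. Hence belief bases with equal summaries are interchangeable.

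A summary needs one bit per label. With $N=2^k$, a label has at most $2N-2$ letters besides the markers. Each letter is described by its sender, its subset of $\Omega(\Theta)$, and the number of markers before it. So there are at most $\bigl((\ell+1)2^{N+1}\bigr)^{2N}$ labels.
\end{proof}

By Proposition~\ref{prop:lower}, the doubly exponential growth of $\beta$ cannot be avoided. By Theorem~\ref{thm:z}, the agreement with System~W cannot be extended to premises of all ranks. We can also state the result in the form of \CRel, as a way of forgetting $\Sigma_2$ at the price of a bounded number of auxiliary atoms and conditionals.

\begin{corollary}\label{cor:replace}
For every $\ell$ and $\Sigma_3$ there is a finite set $\mathcal R$ of belief bases with the following property. For each consistent $\Delta_2$ there is $\Gamma\in\mathcal R$ such that, for every conditional syntax splitting $\splt$ of a consistent $\Delta$,
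\[
A\nm^\ell_\Delta B\quad\text{iff}\quad A\nm^\ell_{\Delta_1\cup\Gamma}B\qquad\text{for all }A,B\in\cL(\Sigma_1\cup\Sigma_3).
\]
Here the atoms of $\Gamma$ outside $\Sigma_3$ are renamed apart from $\Sigma_1$.
\end{corollary}
\begin{proof}
Let $\mathcal R$ contain one consistent belief base for each summary over $\Sigma_3$ that occurs. Renaming atoms outside $\Sigma_3$ does not change $S_{\Sigma_3}(\Gamma)$.
\end{proof}

\subsection{Inference in Linear Time}\label{sec:alg}

Lemma~\ref{lem:glue} lets us exploit many unsafe splittings at once. Consider a query with premise $A=A_1\wedge\dots\wedge A_q$ and conclusion $B$. A \emph{tree decomposition of width $w$} of $\Delta$ and the query is a tree of signatures of size at most $w+1$ in which the nodes containing any given atom form a subtree. In addition, each conditional, each $A_i$, and $B$ is assigned to a node containing its atoms. The premise may thus be spread over the entire tree.

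\begin{theorem}\label{thm:alg}
Fix $\ell$. Given $\Delta$, a query, and a tree decomposition of both of width $w$, one can decide whether $\Delta$ is consistent and, if so, whether $A\nm^\ell_\Delta B$ in time $2^{O(4^w)}n$, where $n$ is the size of the input.
\end{theorem}
\begin{proof}
By copying nodes, we may assume that each node has at most three neighbours and at most one conditional. Add a new atom $g$ to all signatures, and let $W$ be the set of models of $\bigwedge_i(g\to A_i)$. Its restrictions $W_t$ are computed in the usual way. Start with the models of the conjuncts assigned to $t$. Then delete worlds that have no compatible world at a neighbour, in one pass towards a root and one pass back. This takes time $2^{O(w)}n$. Since $W$ contains all models of $\ol g$, we obtain a decomposition in the sense of Definition~\ref{def:dec}.

Root the tree at the node $\rho$ of $B$. Proceeding upwards, compute for each edge the set of its labels that can be completed by labels and fitting orders in the subtree below it. With $N=2^{w+2}$, each edge has $2^{O(N^2)}$ labels, and $|K_t|\leq3N$. At each node we can therefore try all adjacent labels and all marked orders in time $2^{O(N^2)}$.

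At $\rho$, this yields all preorders on $W_\rho$ that occur in solutions. By Lemma~\ref{lem:glue}, there is none iff $\Delta$ is inconsistent. The worlds in $W$ satisfying $g$ are the models of $gA$. So $A\nm^\ell_\Delta B$ iff, in each of these preorders, all minimal models of $g$ satisfy $B$.
\end{proof}

A doubly exponential dependence on $w$ is to be expected. Unless the Exponential Time Hypothesis (ETH) fails, formulas $\forall X\exists Y\varphi$ with $\varphi$ in conjunctive normal form, $v$ variables and primal treewidth $w$ cannot be evaluated in time $2^{2^{o(w)}}2^{o(v)}$ (\citealp{LM17}; see \citealp[Theorem~3.3]{LMM18}). The reduction used for circumscription by \citet[Theorem~6.2]{LMM18} adapts directly.

\begin{proposition}
Assume ETH. For no operator that extends c-inference and is extended by System~W can the inference problem of Theorem~\ref{thm:alg} be solved in time $2^{2^{o(w)}}n^{O(1)}$.
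\end{proposition}
\begin{proof}
Take new atoms $u$ and $x'$ for $x\in X$. Let $\Delta$ contain $(\ol u|\top)$ and all $(\ol x|\top)$ and $(\ol{x'}|\top)$. Let $A$ be the conjunction of all $x\leftrightarrow\ol{x'}$ and of $u\vee C$ for the clauses $C$ of $\varphi$. The treewidth grows by at most one, and a decomposition of width $O(w)$ can be found in time $2^{O(w)}n^{O(1)}$ by the standard approximation algorithm.

If $\forall X\exists Y\varphi$ is true, any model of $Au$ can be turned into a model of $A\ol u$ by changing only $u$ and $Y$. This lowers its rank in every c-representation, so $A\nm^c_\Delta\ol u$. Otherwise, take a model $\omega$ of $Au$ whose assignment to $X$ does not extend to a model of $\varphi$. Every model of $A\ol u$ differs from $\omega$ on $X$ and thus falsifies a conditional that $\omega$ does not falsify. As $\Delta$ has a single layer, System~W does not infer $\ol u$ from $A$.
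\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}

Local reasoning from conditional belief bases is possible without a safety condition if a bounded summary of the other subbase is available and the operator is chosen suitably. Binary c-inference of any fixed depth has such summaries at every conditional syntax splitting. It lies between c-inference and System~W, satisfies \CSS, and can be evaluated in linear time from a bounded-width tree decomposition of the belief base and the query. Among preferential, consistency preserving operators, bounded summaries exclude rational monotony, even disjunctive rationality, and the extension of rational closure. They are compatible with extending rational closure on all premises up to any fixed rank.

Several questions remain open. Our proof bounds the length of the summaries, but it gives no explicit bound on the size of the belief bases in Corollary~\ref{cor:replace}. There is a gap between the lower bound of $2^{2^k-k-1}$ bits and the upper bound of $2^{O(4^k)}$ bits. Finally, it would be interesting to extend the results to weakly consistent belief bases.

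\end{document}
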